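# Conditional barriers to reconstructing non-degenerate homogeneous depth three circuits of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous depth three circuit is a sum of $s$ products of $d$ linear forms in $n$ variables. Kayal and Saha reconstruct non-degenerate circuits of this kind in polynomial time when $n\ge 9d^2$ and $s$ is not too large. They suggested that natural lower bounds may yield such algorithms in general, and in particular for degrees up to $2^{o(n)}$. We prove barriers to this programme at top fan-in $s=d^{1+\varepsilon}$, for every fixed $0<\varepsilon<1$.

- Let $n\to\infty$ with $n=d^{o(1)}$. Suppose a polynomial-time *algebraic* algorithm (field operations, zero tests and queries) learns a Zariski dense set of these circuits, even improperly. Then there are algebraic natural proofs of arbitrarily large polynomial lower bounds for *general* circuits computing constant-degree polynomials. Under a succinct hitting set hypothesis, the suggestion is therefore false for algebraic algorithms.
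- Assume sparse-noise Ring-LPN. For every fixed $n\ge4$, over large prime fields, some distribution on these circuits is indistinguishable from a uniformly random form of degree $d$. This rules out polynomial-time algebraic reconstruction of generic circuits. It also rules out arbitrary polynomial-time proper reconstruction whenever non-degeneracy means that an efficiently computable, low-degree polynomial in the coefficients is nonzero.

Both results use a depth reduction whose target is a *homogeneous* depth three circuit. It also shows, under GRH, that explicit forms in four variables requiring top fan-in above $d^{1+\varepsilon}$ would separate VP from VNP.

## 1 Introduction

In circuit reconstruction, we may query the polynomial computed by a hidden arithmetic circuit and must find a small circuit for it. Worst-case algorithms for this task have strong consequences for lower bounds. A successful line of work therefore asks only for algorithms that handle *non-degenerate* circuits, meaning all circuits outside a proper subvariety.

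**Non-degenerate depth three circuits.** An $(n,d,s)$ circuit is an expression
$$f=\sum_{i=1}^{s}\ \prod_{j=1}^{d}\ell_{ij}(x_1,\dots,x_n),$$
where the $\ell_{ij}$ are linear forms. Kayal and Saha [KS18] reconstruct non-degenerate $(n,d,s)$ circuits in polynomial time for $n\ge(3d)^2$ and $s\le(n/3d)^{d/3}$. Their algorithm is derived from the partial derivative lower bound. The approach was later extended to sums of powers of low-degree polynomials [GKS20] and to generalized depth three circuits [BGKS22].

**The degree restriction.** Kayal and Saha observe that dropping *both* non-degeneracy and the restriction on $d$ would give subexponential reconstruction of general circuits, through the depth reduction of [GKKS16]. That argument does not apply when only the degree restriction is dropped. After homogenization, the reduction produces forms divisible by a very high power of one variable, and an algorithm for non-degenerate circuits may ignore these.

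Moreover, a natural lower bound of $2^{\Omega(n)}$ is known for $d\ge n$ [KST16]. On this basis they suggest that efficient non-degenerate reconstruction may extend to $d\le2^{o(n)}$. This is an instance of a proposed general passage from natural lower bounds to reconstruction [KS18, footnote 10 and Section 1.3].

**Previous work on hardness.** Klivans and Sherstov [KS09] gave cryptographic hardness for learning depth three arithmetic circuits from examples, without queries. For tensors, there are barriers against rank methods [EGOW18] and against low-degree algorithms for random decomposition [Wei23].

Algebraic natural proofs and succinct hitting sets were formalized in [FSV18, GKSS17], following the search for pseudorandom polynomials by Aaronson and Drucker [AD08]. Pseudorandom matrices with small linear circuits were built from LPN-type assumptions in [VZ25, BN25], and Raz [Raz26] studies natural proofs for linear circuits. We know of no earlier hardness result for non-degenerate homogeneous depth three circuits whose top fan-in is nearly linear in the degree.

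**Our contribution.** We show that, at large degree, non-degeneracy no longer separates homogeneous depth three circuits from general circuits. Our reduction embeds general circuits in a space of forms rich enough to match any form on polynomially many queries.

### 1.1 The results

**Notations.** We write $R_d$ for the space of forms of degree $d$ in $x_1,\dots,x_n$, and $[g]_e$ for the degree-$e$ part of a power series $g$. Linear forms in a circuit may be zero, so $s$ is an upper bound on the top fan-in. The field is $\mathbb C$ unless stated otherwise. Throughout, $0<\varepsilon<1$ is fixed.

**Algebraic learners.** An *algebraic learner of cost $T$* is a computation tree of depth at most $T$. It starts from the constants $0,1$. A step may draw a random field element, add, subtract, multiply, branch on a zero test, or query $f$ at a computed point. Divisions can be simulated by carrying numerators and denominators.

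The computation has two phases. The first ends by selecting fewer than $\dim R_d$ of its values as the hypothesis. (This bound is automatic when $T<\dim R_d$.) The second receives only the hypothesis and a point $\xi$, makes no queries, and outputs a value.

The tree is a learner *for $(n,d,s)$ circuits* if it outputs $f(\xi)$ on a Zariski dense set of triples (circuit, random elements, $\xi$). Thus it may be improper and non-uniform, and it may impose any non-degeneracy condition.

**Natural proofs.** Consider set-multilinear polynomials in $k$ blocks of $\lambda$ variables. They have $N=\lambda^k$ coefficients. A *$(k,\lambda)$-natural proof against size $S$* is a nonzero polynomial in these coefficients that has a circuit of size at most $N^2$ and vanishes whenever the set-multilinear polynomial has a general circuit of size at most $S$.

**Theorem 1** (Learners give natural proofs against general circuits). *For all integers $C,c\ge1$ there are an integer $k$ and a $\delta>0$ such that the following holds for all large $d$. Suppose that*
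$$C+2\le n\le d^{\delta},\qquad s\ge d^{1+\varepsilon},$$
*and that $(n,d,s)$ circuits have an algebraic learner of cost $d^C$. Then, for $\lambda=\lceil d^\delta\rceil^{11}$, there is a $(k,\lambda)$-natural proof against size $\lambda^c$.*

Theorem 1 is unconditional. It gives hardness under the following hypothesis.

**Hypothesis H.** There is a constant $c$ such that, for every $k$ and all large $\lambda$, there is no $(k,\lambda)$-natural proof against size $\lambda^c$.

**Corollary 1.** *Assume Hypothesis H. Let $s=\lceil d^{1+\varepsilon}\rceil$, and let $n=n(d)$ satisfy $n\to\infty$ and $n=d^{o(1)}$. Then $(n,d,s)$ circuits have no algebraic learner of cost $\mathrm{poly}(n,d,s)$.*

Hypothesis H is a constant-degree form of the succinct hitting set conjecture [FSV18, GKSS17], except that it does not bound the degree of the test. For polynomials in $\nu$ variables of degree $\nu$, the usual conjecture allows tests of size and degree $2^{O(\nu)}$. That form suffices for Corollary 1 when the learner's values have degree $2^{d^{o(1)}}$ in the coefficients of $f$. Indeed, our test then has degree $2^{\lambda^{o(1)}}$, and taking a set-multilinear part increases circuit size only by a factor $2^{O(k)}$.

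**Few variables.** For constant $n$, we can use a standard cryptographic assumption instead, namely Ring-LPN with sparse secret and noise [BCG+20].

**Assumption (Ring-LPN).** Fix $j\ge2$. Let $b$ range over powers of two, and let $p=p(b)$ be any primes with $b^j\le p\le2^{\mathrm{poly}(b)}$. In the ring $\mathbb F_p[y]/(y^{b^j}+1)$, let $a$ be uniform. Let $\sigma,\eta$ be independent sums of $b$ terms with uniform exponents and coefficients. Then $(a,a\sigma+\eta)$ is indistinguishable from a uniform pair by Boolean circuits of size $\mathrm{poly}(b)$.

**Theorem 2** (Pseudorandom forms). *Assume Ring-LPN. Fix $n\ge4$, let $s=\lceil d^{1+\varepsilon}\rceil$, and let $p=p(d)$ be primes with $d^n\le p\le2^{\mathrm{poly}(d)}$. There is a distribution on $(n,d,s)$ circuits over $\mathbb F_p$ such that Boolean circuits of size $\mathrm{poly}(d)$, given all coefficients of the computed form, cannot distinguish it from a uniform element of $R_d$.*

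**Corollary 2.** *Assume Ring-LPN, and let $n,s,p$ be as in Theorem 2.*

1. *Over $\mathbb C$, $(n,d,s)$ circuits have no algebraic learner of cost $\mathrm{poly}(d)$.*
2. *Let $\Delta_d$ be nonzero polynomials over $\mathbb F_p$ in the coefficients of $f$, with circuits of size $\mathrm{poly}(d)$ and degree at most $p/2$. No randomized polynomial-time algorithm finds an $(n,d,s)$ circuit, with probability at least $2/3$, for every $f$ that has one over $\mathbb F_p$ and satisfies $\Delta_d(f)\ne0$.*

The reduction also has a consequence for lower bounds. Call a family of integer forms $f_d\in R_d$ *explicit* if its coefficients have $d^{O(1)}$ bits, and the sign and $j$-th bit of the coefficient of $x^\alpha$ are computable in polynomial time from $(d,\alpha,j)$ in binary.

**Theorem 3** (Super-linear top fan-in separates VP from VNP). *Assume the generalized Riemann hypothesis (GRH), and fix $n\ge4$. Suppose an explicit family $f_d$ requires homogeneous depth three circuits of top fan-in greater than $d^{1+\varepsilon}$ over $\mathbb C$, for infinitely many $d$. Then $\mathsf{VP}\ne\mathsf{VNP}$ over $\mathbb C$.*

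For comparison, a general form in four variables requires top fan-in $\Omega(d^2)$, by counting dimensions.

### 1.2 Which algorithms are ruled out?

An algebraic learner has no instruction for factoring. It can still simulate a step that treats all roots of a polynomial alike, by computing modulo that polynomial and taking a trace or norm.

This covers the algorithm of [KS18]. Each root of the characteristic polynomial computed there determines one term's derivative space and its invariant complement, and hence the term. The linear factors of the term are indexed by the roots of its restriction to a line. So $f(\xi)$ is a fixed multiple of a trace of a norm.

Corollary 2(2) places no restriction on the algorithm, and restricts the non-degeneracy condition instead. It applies, for example, to conditions asking that a matrix of partial derivatives or shifted partials of $f$ have large rank. There one takes $\Delta_d$ to be a minor.

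We do not prove that *uniformly* random circuits are hard for unrestricted Boolean algorithms, since the distribution in Theorem 2 is not uniform. We also do not derive Hypothesis H from Ring-LPN.

### 1.3 Does a natural lower bound yield a learner?

Take $n=\lceil\log^2d\rceil$ in Corollary 1. Then $d=2^{o(n)}$, and the circuits have size $2^{O(\sqrt n)}$, far below the natural lower bound $2^{\Omega(n)}$. Under Hypothesis H, they nevertheless have no polynomial-time algebraic learner. For such learners, the proposed passage from lower bounds to reconstruction thus fails within homogeneous depth three circuits. In particular, the condition $n\ge9d^2$ cannot be weakened to any condition of the form $n\ge d^{o(1)}$.

The two notions of efficiency explain this gap. A natural proof may read every coefficient of $f$, while a learner must run in time polynomial in the circuit size.

## 2 Overview of our techniques

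**From a learner to an equation.** A learner succeeds on generic circuits and fails on generic forms. This gives a nonzero polynomial $P$ that vanishes on *all* $(n,d,s)$ circuits and can be evaluated with few queries. We want to substitute general circuits into $P$ while keeping it nonzero.

**Depth three with nearly linear formal degree.** We first write a general circuit as a short sum of products of sparse polynomials. We then replace each variable by the exponential of a linear form. Each monomial becomes a function of a single linear form. As a result, the degree-$e$ part $G$ has a depth three circuit whose formal degree exceeds $e$ only by a factor proportional to the sparsity.

Since $e$ is ours to choose, we can make that factor $d^{\theta}$ for a small $\theta$. For every linear form $\ell$, the form $\ell^{d-e}G$ then has a homogeneous depth three circuit, with $e=d^{1-2\theta}$.

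The conversion of sums into products follows the interpolation and duality arguments of [Sax08, GKKS16, Kum20]. What we add is the preceding substitution of exponentials, which lets $e$ grow while the sparsity stays fixed.

**Matching the queries.** Because $e$ is close to $d$, a short sum of forms $\ell^{d-e}G$ can agree with any form on any $d^C$ points. We prove this by degenerating the queries to a stable set of monomials and covering that set by a sumset. Counting the divisors of a monomial, as we do there, is in the spirit of [FGS18].

**Few variables.** For constant $n$, a similar short sum covers all of $R_d$. It remains to construct pseudorandom sums of products of sparse polynomials. We apply Ring-LPN recursively, an idea used for matrices in [VZ25, BN25]. Reduction modulo $y^{b^j}+1$ is expensive for a circuit, so we perform it only approximately. The errors lie near the boundary of a box of exponents, where smaller pseudorandom polynomials hide them.

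## 3 Basic definitions and facts

**Definition 3.1.** A *$(\tau,m,\mu)$-expression* is a sum of at most $\tau$ products, each having at most $m$ factors with at most $\mu$ monomials apiece.

**Fact 1** (Depth reduction [AV08, Koi12, Tav15]). *Let $F$ have degree at most $k$, involve $\nu$ variables and have a circuit of size $S$. For every $1\le t\le k$, it has a $(\tau,m,\mu)$-expression with*
$$\tau=(Sk\nu)^{O(k/t)},\qquad m=O(k/t),\qquad \mu\le\binom{\nu+t}{t}.$$

**Definition 3.2.** A subspace of $R_d$ is *stable* if it is spanned by a set of monomials that is closed under replacing one factor $x_i$ by $x_j$ with $j<i$.

**Fact 2** (Generic initial spaces [Eis95, Section 15.9]). *The closure, in the Grassmannian, of the $\mathrm{GL}_n(\mathbb C)$-orbit of any subspace of $R_d$ contains a stable subspace.*

Hence an open, $\mathrm{GL}_n$-invariant property holds for all subspaces of a given dimension once it holds for the stable ones.

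**Fact 3** (Multiplicities on a grid [DKSS13]). *The multiplicities of a nonzero $r$-variate polynomial of degree at most $d$ at the points of $\{1,\dots,B\}^r$ sum to at most $dB^{r-1}$.*

**Fact 4** (Splitting a truncated series). *Over $\mathbb C$, or over $\mathbb F_p$ with $p\ge e^4$, every power series in $y$ with constant term $1$ is congruent modulo $y^{e+1}$ to a product of $5e$ factors $1+\gamma_i y$.*

*Proof.* Over $\mathbb C$, factor the truncation. Over $\mathbb F_p$, Newton's identities reduce the task to prescribing the first $e$ power sums of $\gamma_1,\dots,\gamma_{5e}$. By Weil's bound, the additive character sum of a nonconstant polynomial of degree at most $e<p$ has modulus at most $e\sqrt p\le p^{3/4}$ [LN97, Theorem 5.38]. Fourier inversion then gives at least $p^{4e}-p^{15e/4}>0$ solutions. □

## 4 From learners to natural proofs: Proof of Theorem 1

### 4.1 Step 1: Obtaining an equation

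**Observation 4.1.** *An algebraic learner of cost $T$ gives a nonzero integer polynomial $P(f,\rho,\xi)$ that vanishes whenever $f$ has an $(n,d,s)$ circuit. It is computed without branching, from the constants $0,1$, by $O(T)$ operations and at most $T+1$ queries to $f$.*

*Proof.* Regard the coefficients of $f$, the random elements $\rho$ and the point $\xi$ as indeterminates. Follow the path that answers "zero" exactly when the tested polynomial is identically zero. Let $E$ be the output on this path minus $f(\xi)$.

If $E$ were identically zero, then fixing $\rho$ would express every $f\in R_d$ as a polynomial function of its hypothesis. This is impossible, since the hypothesis has fewer than $\dim R_d$ entries.

Let $P$ be the product of $E$ and all nonzero polynomials tested on the path. Wherever $P\ne0$, the learner follows this path and errs. So $P$ vanishes on a Zariski dense set of triples (circuit, $\rho$, $\xi$), and hence on all of them. □

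### 4.2 Step 2: Matching the queries

We use three claims, which are proved in Section 6.

**Claim 4.1.** *Let $F(z_1,\dots,z_\nu)$ have a $(\tau,m,\mu)$-expression, and let $D\ge5m\mu e$. Let the field be $\mathbb C$, or $\mathbb F_p$ with $p\ge D^4$. For any linear forms $\ell,L_1,\dots,L_\nu$, the form*
$$\ell^{D-e}\cdot\big[F(\exp L_1,\dots,\exp L_\nu)\big]_e$$
*has a homogeneous depth three circuit of top fan-in at most $\tau2^m(m\mu+1)(D+1)$.*

In positive characteristic, the exponentials are truncated after degree $e$.

**Claim 4.2.** *Let $1\le e\le d$ and $n,r\ge2$. Let $\Phi\subseteq R_d$ have dimension less than $\binom{\lceil e/2\rceil+r}{r}$. There is a set $U\subset\mathbb C^n$ of at most $\lceil2d/e\rceil^{r-1}$ points such that no nonzero $\varphi\in\Phi$ has all its order-$e$ derivatives vanishing on $U$.*

**Claim 4.3.** *Let $K\ge\max(n,k,3)$ be an integer, and put $\lambda=K^{11}$. Let $\Psi\subseteq R_e$ have dimension at most $K^{(k-1)/4}$. There are vectors $v_{a,i}\in\mathbb C^n$, for $a\in[k]$ and $i\in[\lambda]$, such that no nonzero element of $\Psi$ vanishes at all the points*
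$$v_{\mathbf i}=v_{1,i_1}+\dots+v_{k,i_k},\qquad\mathbf i\in[\lambda]^k.$$

**Parameters.** For a constant $k$ to be chosen, put
$$\theta=\frac{\varepsilon}{8C},\quad e=\lceil d^{1-2\theta}\rceil,\quad r=2C+1,\quad\delta=\frac{4(C+1)}{k-1},\quad K=\lceil d^\delta\rceil,\quad\lambda=K^{11}.$$
Let $\mathcal C$ be the set of set-multilinear polynomials in $k$ blocks of $\lambda$ variables that have circuits of size at most $\lambda^c$. By Fact 1 with $t=\lceil\sqrt k\rceil$, each member of $\mathcal C$ has a $(\tau,m,\mu)$-expression with $m=O(\sqrt k)$ and
$$\tau,\mu\le\lambda^{O(c\sqrt k)}\le d^{O(cC/\sqrt k)}.$$
The implied constants are absolute. Fix $k$ large enough that $\tau,\mu\le d^\theta$ for all large $d$.

**Choosing the linear forms.** Take $P$ from Observation 4.1, and fix $f_0,\rho_0,\xi_0$ with $P(f_0,\rho_0,\xi_0)\ne0$. This evaluation queries $f_0$ at points $p_1,\dots,p_q$, where $q\le d^C+1$. Set
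$$\Phi=\mathrm{span}\{\langle p_j,x\rangle^d:j\in[q]\}.$$
Since $e\ge\sqrt d$ and $r=2C+1$, Claim 4.2 applies for large $d$. It gives a set $U$ with $|U|=O(d^{4C\theta})=O(\sqrt d)$.

Write $\partial_v$ for the derivative in direction $v$. Let $\Psi$ be spanned by the degree-$e$ forms
$$v\longmapsto(\partial_v^e\varphi)(u),\qquad\varphi\in\Phi,\ u\in U.$$
Then $\dim\Psi\le q|U|\le d^{C+1}\le K^{(k-1)/4}$, so Claim 4.3 gives vectors $v_{a,i}$.

For a tuple $\mathbf F=(F_u)_{u\in U}$ of set-multilinear polynomials with coefficients $F_{u,\mathbf i}$, define
$$\Lambda(\mathbf F)=\sum_{u\in U}\langle u,x\rangle^{d-e}\sum_{\mathbf i\in[\lambda]^k}F_{u,\mathbf i}\,\frac{\langle v_{\mathbf i},x\rangle^e}{e!}.\tag{1}$$

**Observation 4.2.** *Some $\Lambda(\mathbf F)$ agrees with $f_0$ at $p_1,\dots,p_q$.*

*Proof.* By linear algebra, it suffices to show that a relation $\sum_j\gamma_jf(p_j)=0$ valid on the image of $\Lambda$ is valid on all of $R_d$. Put $\varphi=\sum_j\gamma_j\langle p_j,x\rangle^d$. For all $u\in U$ and all $\mathbf i$,
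$$(\partial_{v_{\mathbf i}}^e\varphi)(u)=\frac{d!}{(d-e)!}\sum_j\gamma_j\langle u,p_j\rangle^{d-e}\langle v_{\mathbf i},p_j\rangle^e=0.$$
By Claim 4.3, $(\partial_v^e\varphi)(u)=0$ for every $v$ and every $u\in U$. By Claim 4.2, $\varphi=0$. Comparing coefficients gives $\sum_j\gamma_jp_j^\alpha=0$ whenever $|\alpha|=d$, as required. □

### 4.3 Step 3: Substituting general circuits

Set $Q(\mathbf F)=P(\Lambda(\mathbf F),\rho_0,\xi_0)$. On the tuple from Observation 4.2, the computation of $P$ makes the same queries and receives the same answers as on $f_0$. Hence $Q\ne0$.

Suppose every $F_u$ lies in $\mathcal C$. The inner sum in (1) is the degree-$e$ part of $F_u$ after the substitution $z_{a,i}=\exp\langle v_{a,i},x\rangle$. Also $5m\mu e\le d$ for large $d$. By Claim 4.1 with $D=d$, the form $\Lambda(\mathbf F)$ has top fan-in at most
$$|U|\,\tau2^m(m\mu+1)(d+1)=O\big(d^{1+(4C+2)\theta}\big)\le s.$$
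Hence $Q$ vanishes on $\mathcal C^U$.

Among tuples with $Q\ne0$, choose one with the most entries in $\mathcal C$. Some entry lies outside $\mathcal C$. Let that entry vary, and fix the others. The resulting polynomial is nonzero, and it vanishes on $\mathcal C$ by maximality.

Finally, each query is answered from (1) with $O(|U|N(n+\log d))$ operations, where $N=\lambda^k=K^{11k}$. Since $(d^C+1)|U|\le K^{k/4}$ and $n\le K$, the whole circuit has size at most $N^2$ for large $d$. This proves Theorem 1. □

For Corollary 1, take $c$ from Hypothesis H and let $d^C$ bound the cost of the learner. The inequalities $C+2\le n\le d^\delta$ hold for all large $d$, so Theorem 1 contradicts the hypothesis. □

## 5 Few variables: Proofs of Theorems 2 and 3

In this section $n$ is fixed, $\theta=\varepsilon/(2n+3)$ and $e=\lceil d^{1-2\theta}\rceil$. The field is $\mathbb C$, or $\mathbb F_p$ with $p\ge d^n$. For a polynomial $F(z_1,\dots,z_n)$, write
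$$\Gamma(F)=\big[F(\exp x_1,\dots,\exp x_n)\big]_e.$$

### 5.1 Covering all forms

**Lemma 5.1.** *For large $d$ there is a set $\mathcal W$ of $O(d^{2n\theta})$ monomials of degree $d-e$ such that the linear map*
$$\Lambda\big((F_w)_{w\in\mathcal W}\big)=\sum_{w\in\mathcal W}w\cdot\Gamma(F_w)$$
*has the following properties.*

1. *It is onto $R_d$ when each $F_w$ ranges over the polynomials of individual degree at most $e$.*
2. *If each $F_w$ has a $(d^\theta,O(1),d^\theta)$-expression, then its value has top fan-in at most $d^{1+\varepsilon}$.*

*Proof.* Given $\alpha$ with $|\alpha|=d$, round each coordinate down to a multiple of $\lfloor e/n\rfloor$. This removes total degree at most $e$. Let $i$ be the first index at which $\alpha$ is largest, and lower coordinate $i$ further until exactly $e$ has been removed. Call the resulting monomial $w(\alpha)$.

It divides $x^\alpha$, and its exponent of $x_i$ is at least $d/n-e$. It is determined by $i$ and the rounded vector, so there are $O((d/e)^n)=O(d^{2n\theta})$ such monomials. They form $\mathcal W$. Grouping the monomials of any $f\in R_d$ according to $w(\alpha)$ gives $f=\sum_ww\,g_w$ with $g_w\in R_e$.

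Let $I_0(y),\dots,I_e(y)$ be the Lagrange polynomials for the nodes $0,\dots,e$. For $g=\sum_\beta g_\beta x^\beta\in R_e$, define $F=\sum_{v\in\{0,\dots,e\}^n}F_vz^v$ by
$$F_v=\sum_\beta g_\beta\,\beta!\prod_{i=1}^n\mathrm{coeff}_{y^{\beta_i}}(I_{v_i}).\tag{2}$$
The coefficient of $x^\gamma$ in $\Gamma(F)$ is $\sum_vF_vv^\gamma/\gamma!$. This equals $g_\gamma$, because $\sum_jj^aI_j(y)=y^a$ for $a\le e$. Part 1 follows.

For part 2, put $D=\lfloor d/n\rfloor$. Each $w$ is $x_i^{D-e}$ times a monomial, and $D\ge5m\mu e$ for large $d$. By Claim 4.1, the total top fan-in is $O(d^{1+(2n+2)\theta})\le d^{1+\varepsilon}$. □

### 5.2 Pseudorandom sums of products of sparse polynomials

A polynomial is *uniform on* a set of exponent vectors if its coefficients there are independent and uniform, and its other coefficients are zero.

**Lemma 5.2.** *Assume Ring-LPN, with $p$ as in Theorem 2. There is a distribution on polynomials with $(d^\theta,O(1),d^\theta)$-expressions, supported on a box $[0,E)^n$ with $e<E=O(e)$, that circuits of size $\mathrm{poly}(d)$ cannot distinguish from uniform on that box.*

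*Proof.* Fix an integer $\kappa>n/\theta$, and let $J=\kappa^2$. Let $b$ be the least power of two with $b^J>e$. Implied constants below may depend on $n$ and $\kappa$.

**Boxes and rings.** Put $t_0=E_0=1$. For $j\ge1$, put $t_j=b^{j-1}$ and $E_j=b^j+b^{j-1}$. A *type* is a vector $\mathbf j\in\{0,\dots,J\}^n$, and $|\mathbf j|$ is the sum of its entries. Define
$$\mathrm{Tile}(\mathbf j)=\prod_i[0,t_{j_i}),\qquad\mathrm{Ring}(\mathbf j)=\prod_i[0,b^{j_i}),\qquad\mathrm{Box}(\mathbf j)=\prod_i[0,E_{j_i}).$$
Let
$$\pi_{\mathbf j}:\mathbb F_p[z]\to\mathbb F_p[y]/(y^{b^{|\mathbf j|}}+1),\qquad z_i\mapsto y^{b^{j_1+\dots+j_{i-1}}}.$$
Each ring element has a unique preimage supported on $\mathrm{Ring}(\mathbf j)$, which we call its *lift*. The ring dimensions are $O(e^n)\le p$, so the assumption applies whenever $|\mathbf j|\ge2$.

**The construction.** We define *samples* of type $\mathbf j$, supported on $\mathrm{Box}(\mathbf j)$, by induction on $|\mathbf j|$. If $|\mathbf j|\le1$, a sample is uniform on its box, which has at most $b+1$ points.

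For each type with $|\mathbf j|\ge2$, we first draw some polynomials that all samples of this type will share. Partition $\mathrm{Ring}(\mathbf j)$ into at most $b^n$ translates $\beta+\mathrm{Tile}(\mathbf j)$. Let $\mathbf j^-$ have entries $\max(j_i-\kappa,0)$. The box $\mathrm{Tile}(\mathbf j)$ is a union of at most $b^{n(\kappa-1)}$ translates of $\mathrm{Box}(\mathbf j^-)$, which may overlap.

For each $\beta$, place a fresh sample of type $\mathbf j^-$ on each of these translates by multiplying it by a monomial. Call their sum $h_{\mathbf j,\beta}$, and set
$$a_{\mathbf j}=\pi_{\mathbf j}\Big(\sum_\beta z^\beta h_{\mathbf j,\beta}\Big).$$

To produce a sample of type $\mathbf j$, draw fresh sparse ring elements $\sigma,\eta$ as in the assumption. Form
$$M=\sum_\beta h_{\mathbf j,\beta}\cdot\mathrm{lift}\big(\pi_{\mathbf j}(z^\beta)\sigma\big)+\mathrm{lift}(\eta).\tag{3}$$
Then add two *masks* for every $i$ with $j_i\ge1$. Both are fresh samples of the type obtained by lowering $j_i$ by one. One is left in place, and the other is multiplied by $z_i^{E_{j_i}-E_{j_i-1}}$. All these polynomials are supported on $\mathrm{Box}(\mathbf j)$.

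The final output is one sample of type $(J,\dots,J)$, so $E=E_J$. The construction uses $\mathrm{poly}(b)$ samples, each only once.

**The errors lie under the masks.** By (3), $\pi_{\mathbf j}(M)=a_{\mathbf j}\sigma+\eta$. Let the *core* consist of the $v\in\mathrm{Ring}(\mathbf j)$ with $v_i\ge t_{j_i}$ whenever $j_i\ge1$.

Consider $v\in\mathrm{Box}(\mathbf j)\setminus\mathrm{Ring}(\mathbf j)$, and let $i$ be least with $v_i\ge b^{j_i}$. Then $j_i\ge1$, and no carry enters position $i$. So the lift of $\pi_{\mathbf j}(z^v)$ is $\pm z^{v'}$ with $v'_i=v_i-b^{j_i}<t_{j_i}$. Thus $v'$ is outside the core.

It follows that $M$ agrees on the core with $\mathrm{lift}(a_{\mathbf j}\sigma+\eta)$. Since $E_{j-1}\ge t_j$, the boxes of the masks cover all of $\mathrm{Box}(\mathbf j)$ outside the core.

**Pseudorandomness.** Go through the types in order of increasing $|\mathbf j|$, replacing all samples of the current type by independent uniform polynomials on their box.

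When we reach a type with $|\mathbf j|\ge2$, the earlier samples are already uniform. Hence the $h_{\mathbf j,\beta}$ are independent and uniform on $\mathrm{Tile}(\mathbf j)$, and $a_{\mathbf j}$ is uniform. Each sample of type $\mathbf j$ has fresh uniform coefficients under its masks. Its remaining coefficients are those of $\mathrm{lift}(a_{\mathbf j}\sigma+\eta)$.

The $h_{\mathbf j,\beta}$ are used nowhere else. So the whole experiment can be simulated from the elements $a_{\mathbf j}\sigma+\eta$, one for each sample of this type. By Ring-LPN, these can be replaced one at a time by uniform ring elements. The samples of type $\mathbf j$ then become independent and uniform. After the last type, the output is uniform.

**Size.** Unfolding the masks of a sample produces $O(1)$ samples. Every lift in (3) has at most $b$ terms. Hence a sample of type $\mathbf j$ has the form
$$Q+\sum_{\mathbf j'\le\mathbf j}\sum_\beta h_{\mathbf j',\beta}\,Q_{\mathbf j',\beta},\tag{4}$$
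with $O(b^n)$ summands, where $Q$ and each $Q_{\mathbf j',\beta}$ have $O(b)$ terms.

Adding shifted samples and collecting coefficients shows that $h_{\mathbf j,\beta}$ also has the form (4). There $\mathbf j'\le\mathbf j^-$, and each coefficient has $O(b^{n\kappa})$ terms.

Substitute these expressions repeatedly into the output. After $l$ rounds, only types with all entries at most $J-l\kappa$ remain, so no $h$ remains after $\kappa$ rounds. The last round does not increase the number of summands. We obtain an $(O(b^{n\kappa}),\kappa+1,O(b^{n\kappa}))$-expression. Finally, $b^{n\kappa}=O(e^{n/\kappa})=o(d^\theta)$. □

### 5.3 Proofs of Theorem 2 and Corollary 2

Draw the $F_w$ independently from Lemma 5.2, and apply the map $\Lambda$ of Lemma 5.1. The result has an $(n,d,s)$ circuit over $\mathbb F_p$. Replace the $F_w$ by uniform polynomials, one at a time. Since $\Lambda$ is linear, onto and efficiently computable, the result becomes uniform in $R_d$. This proves Theorem 2. □

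**Part 1 of the corollary.** Take $P$ from Observation 4.1. Since $n$ is fixed, queries can be answered from the coefficients of $f$ at polynomial cost. So $P$ has a circuit with constants $0,1$ of some size $S$, with $d\le S\le\mathrm{poly}(d)$. Its degree is at most $2^S$, and its coefficients have absolute value at most $2^{2^S}$.

A nonzero coefficient has at most $2^S$ prime factors. Hence $P$ remains nonzero modulo some prime $p$ between $2^{3S}$ and $2^{3S+1}$. Its vanishing on $(n,d,s)$ circuits is an identity over $\mathbb Z$, so it also holds modulo $p$.

Evaluate $P$ at uniform $\rho,\xi$ over $\mathbb F_p$. On a circuit the value is always zero. On a uniform form it is nonzero with probability at least $1-2^{-2S}$, by the Schwartz–Zippel lemma. This contradicts Theorem 2.

**Part 2 of the corollary.** A uniform form has $\Delta_d(f)\ne0$ with probability at least $1/2$. Since $\Delta_d$ is efficiently computable, a form from Theorem 2 does so with probability at least $1/2-o(1)$. The supposed algorithm therefore finds a circuit for that form with probability at least $1/3-o(1)$. We can verify the circuit by expanding it.

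A uniform form has an $(n,d,s)$ circuit with probability at most $p^{nds-\dim R_d}=o(1)$, because $n\ge4$ and $\varepsilon<1$. This again contradicts Theorem 2. □

### 5.4 Proof of Theorem 3

We use the counting hierarchy CH as in [Bür09, DST21]. Suppose $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb C$. Under GRH this gives $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$ [Bür00], and hence $\mathsf{CH}\subseteq\mathsf P/\mathrm{poly}$.

Write $f_d=\sum_ww\,\Gamma(F_w)$, with $F_w$ given by (2). The polynomial $(e!)^nF_w$ has integer coefficients of $d^{O(1)}$ bits. They are obtained from the coefficients of $f_d$ by a bounded number of rounds of iterated addition and multiplication, of integers and of univariate polynomials. These operations are in uniform $\mathsf{TC}^0$ [HAB02]. So the signs and bits of the results, indexed in binary, are computable in CH (see [Bür09]). They therefore have Boolean circuits of size $\mathrm{polylog}(d)$.

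Introduce $\nu=O(\log d)$ variables, one for each binary digit of an exponent vector $v$ and of a bit position $j$. Define a multilinear polynomial $H_w$ as follows. Its coefficient at the monomial encoding $(v,j)$ is the signed $j$-th bit of the coefficient of $z^v$ in $(e!)^nF_w$. By Valiant's criterion and the assumed collapse, every $H_w$ has a circuit of size $\mathrm{polylog}(d)$.

Apply Fact 1 with $k=\nu$ and with $t$ a small enough constant fraction of $\nu$. This gives a $(d^\theta,O(1),d^\theta)$-expression for $H_w$. Substituting the monomials $z_i^{2^l}$ and the constants $2^{2^l}$ for its variables gives such an expression for $(e!)^nF_w$, and hence for $F_w$.

By Lemma 5.1, $f_d$ has top fan-in at most $d^{1+\varepsilon}$ for all large $d$. This contradicts the hypothesis of the theorem. □

## 6 Proofs of the three claims from Section 4

### 6.1 Proof of Claim 4.1

Work modulo terms of degree greater than $e$. Consider one product in the expression for $F$, padded with $1$'s to have $m$ factors. After the substitution, its $j$-th factor is
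$$Q_j=\sum_{a\le\mu}g_{ja},\qquad g_{ja}=c_{ja}\exp(L_{ja}),$$
for linear forms $L_{ja}$. Since $\prod_a(1+yg_{ja})-1=yQ_j+O(y^2)$, the product $Q_1\cdots Q_m$ is the coefficient of $y^m$ in
$$\prod_{j=1}^m\Big(\prod_a(1+yg_{ja})-1\Big)=\sum_{A\subseteq[m]}(-1)^{m-|A|}\prod_{j\in A}\prod_a(1+yg_{ja}).$$

This has degree at most $m\mu$ in $y$. Interpolate at $m\mu+1$ values of $y$ for which every $1+yc_{ja}$ is nonzero. Then $Q_1\cdots Q_m$ is a linear combination of at most $2^m(m\mu+1)$ products. Each product has at most $m\mu$ factors, and each factor is a power series in one linear form with nonzero constant term.

By Fact 4, each product is congruent to a scalar multiple of
$$B=\prod_{l=1}^D(1+A_l),$$
where the $A_l$ are linear forms, some possibly zero. Here we use $D\ge5m\mu e$. Now
$$\prod_{l=1}^D(y\ell+A_l)=\sum_{a=0}^Dy^{D-a}\ell^{D-a}[B]_a.$$
Interpolating at $D+1$ values of $y$ writes $\ell^{D-e}[B]_e$ as a linear combination of $D+1$ products of exactly $D$ linear forms. Summing over all products proves the claim. □

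### 6.2 Proof of Claim 4.2

For fixed $U$, the conclusion says that a linear map is injective on $\Phi$. So the existence of $U$ is an open condition on $\Phi$, and it is $\mathrm{GL}_n$-invariant. By Fact 2, we may assume that $\Phi$ is stable.

Put $r'=\min(r,n)$, and call the variables after $x_{r'}$ *late*. Suppose a monomial of $\Phi$ has degree $h>0$ in the late variables, so that $r'=r<n$. By stability, $\Phi$ contains $x_1^{d-h}$ times every degree-$h$ monomial in $x_1,\dots,x_{r+1}$. Hence $\binom{h+r}{r}\le\dim\Phi$, which forces $h\le e/2$.

Let $B=\lceil2d/e\rceil$ and
$$U=\{1\}\times\{1,\dots,B\}^{r'-1}\times\{0\}^{n-r'}.$$
Suppose all order-$e$ derivatives of a nonzero $\varphi\in\Phi$ vanish on $U$. By Euler's identity, all lower-order derivatives vanish there too.

Expand $\varphi$ in the late variables, and choose a nonzero coefficient $\psi(x_1,\dots,x_{r'})$. Up to a scalar, $\psi$ is obtained from $\varphi$ by taking at most $e/2$ derivatives and setting the late variables to zero.

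Thus $\psi(1,x_2,\dots,x_{r'})$ is nonzero, has degree at most $d$, and has multiplicity greater than $e/2$ at every point of $\{1,\dots,B\}^{r'-1}$. Fact 3 gives $Be/2<d$, a contradiction. □

### 6.3 Proof of Claim 4.3

The conclusion is again open and $\mathrm{GL}_n$-invariant, so assume that $\Psi$ is stable. Let $q=\dim\Psi\ge1$. Set $x_1=1$, and let $\mathcal O\subset\mathbb N^{n-1}$ be the $q$ exponent vectors of the monomials of $\Psi$. By stability, $\mathcal O$ is closed under lowering a coordinate and under moving one unit to an earlier coordinate.

No nonzero element of $\Psi$ vanishes on $\{1\}\times\mathcal O$. Indeed, the polynomials $\prod_i\binom{x_{i+1}}{\alpha_i}$, for $\alpha\in\mathcal O$, form a basis whose evaluation matrix on these points is unitriangular.

It therefore suffices to find a set $A\subset\mathbb N^{n-1}$ with $0\in A$ and $|A|\le K^{11}$ such that every $\alpha\in\mathcal O$ is a sum of at most $k$ elements of $A$. For each $a\in[k]$, we then let the vectors $v_{a,i}$ run through $\{1/k\}\times A$.

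Fix $\alpha\in\mathcal O$. Counting the vectors below it gives
$$\prod_i(\alpha_i+1)\le q.\tag{5}$$

**Large coordinates.** Expand each coordinate $\alpha_i\ge K$ in base $K$, using one summand for each digit. It has at most $2\log_K\alpha_i$ digits, so by (5) there are at most $2\log_Kq$ summands in all. Each is determined by a coordinate, a digit and a position less than $k$. There are thus at most $nKk\le K^3$ possible summands of this kind.

**Small coordinates.** Set the large coordinates to zero. The remaining vector is still in $\mathcal O$. Let its support be $i_1<\dots<i_h$, and put $i_0=0$ and $g_l=i_l-i_{l-1}$.

By stability, $\mathcal O$ contains every vector formed by placing a single $1$ in each interval $(i_{l-1},i_l]$. Hence $\prod_lg_l\le q$. Give position $l$ the weight $\omega_l=g_l(\alpha_{i_l}+1)$. Then
$$2\le\omega_l\le K^2,\qquad\prod_l\omega_l\le q^2.$$

Read the support from left to right, and close a run as soon as the product of its weights reaches $K$. There are at most $1+2\log_Kq$ runs, and each has weight product less than $K^3$. Use one summand for each run.

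A run is determined by the support position preceding it and by its list of pairs $(g_l,\alpha_{i_l})$. We have
$$\sum_{g,a\ge1}\big(g(a+1)\big)^{-3}=\zeta(3)\big(\zeta(3)-1\big)<\tfrac12.$$
So the inverse cubes of the weight products of all finite lists, including the empty list, sum to less than $2$. Hence fewer than $2K^9$ lists have weight product below $K^3$. There are thus at most $2nK^9\le2K^{10}$ possible summands of this kind, including zero.

Let $A$ consist of the possible summands of both kinds. Then $|A|\le K^3+2K^{10}\le K^{11}$, and each $\alpha\in\mathcal O$ uses at most $1+4\log_Kq\le k$ of them. □

## References

[AD08] S. Aaronson and A. Drucker. Arithmetic natural proofs theory is sought. Blog post, 2008.

[AV08] M. Agrawal and V. Vinay. Arithmetic circuits: A chasm at depth four. *FOCS*, 2008.

[BCG+20] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl and P. Scholl. Efficient pseudorandom correlation generators from Ring-LPN. *CRYPTO*, 2020.

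[BGKS22] V. Bhargava, A. Garg, N. Kayal and C. Saha. Learning generalized depth three arith circuits in the non-degenerate case. *RANDOM*, 2022.

[BN25] M. Braverman and S. Newman. Practical secure delegated linear algebra with trapdoored matrices. Preprint, 2025.

[Bür00] P. Bürgisser. Cook's versus Valiant's hypothesis. *Theoretical Computer Science* 235, 2000.

[Bür09] P. Bürgisser. On defining integers and proving arithmetic circuit lower bounds. *Computational Complexity* 18, 2009.

[DKSS13] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM Journal on Computing* 42, 2013.

[DST21] P. Dutta, N. Saxena and T. Thierauf. A largish sum-of-squares implies circuit hardness and derandomization. *ITCS*, 2021.

[EGOW18] K. Efremenko, A. Garg, R. Oliveira and A. Wigderson. Barriers for rank methods in arithmetic complexity. *ITCS*, 2018.

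[Eis95] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[FGS18] M. Forbes, S. Ghosh and N. Saxena. Towards blackbox identity testing of log-variate circuits. *ICALP*, 2018.

[FSV18] M. Forbes, A. Shpilka and B. L. Volk. Succinct hitting sets and barriers to proving lower bounds for algebraic circuits. *Theory of Computing* 14(18), 2018.

[GKKS16] A. Gupta, P. Kamath, N. Kayal and R. Saptharishi. Arithmetic circuits: A chasm at depth 3. *SIAM Journal on Computing* 45, 2016.

[GKS20] A. Garg, N. Kayal and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*, 2020.

[GKSS17] J. Grochow, M. Kumar, M. Saks and S. Saraf. Towards an algebraic natural proofs barrier via polynomial identity testing. arXiv:1701.01717, 2017.

[HAB02] W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences* 65, 2002.

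[Koi12] P. Koiran. Arithmetic circuits: The chasm at depth four gets wider. *Theoretical Computer Science* 448, 2012.

[KS09] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences* 75, 2009.

[KS18] N. Kayal and C. Saha. Reconstruction of non-degenerate homogeneous depth three circuits. ECCC Report 191, 2018.

[KST16] N. Kayal, C. Saha and S. Tavenas. An almost cubic lower bound for depth three arithmetic circuits. *ICALP*, 2016.

[Kum20] M. Kumar. On the power of border of depth-3 arithmetic circuits. *ACM Transactions on Computation Theory* 12, 2020.

[LN97] R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, second edition, 1997.

[Raz26] R. Raz. A note on natural-proofs for super-linear lower bounds for linear functions. ECCC Report 8, 2026.

[Sax08] N. Saxena. Diagonal circuit identity testing and lower bounds. *ICALP*, 2008.

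[Tav15] S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. *Information and Computation* 240, 2015.

[VZ25] V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography: Trapdoored matrices and applications. Preprint, 2025.

[Wei23] A. S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*, 2023.
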